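\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cY{{\mathcal Y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the strong stability of ergodic iterations\\
without continuity or global contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of random maps driven by a stationary and ergodic sequence is known
to be strongly stable when the Lipschitz constants of the compositions have a
negative Lyapunov exponent. We weaken this condition in two ways. Contraction is
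required only infinitesimally, along stationary solutions, and the maps may jump
when finitely many Lipschitz functions of the state cross given thresholds.
Suppose that the iteration started in the remote past is ultimately bounded. For
all thresholds outside a set of Hausdorff dimension zero, the local condition is
necessary and sufficient for the existence of a finite, exponentially stable
random attractor. Strong stability follows if there are no jumps, or if suitable
renovating events have positive probability, however small. These results need
no independence, mixing or density assumption on the noise. We apply them to
threshold autoregression with an explosive regime and to Langevin iterations
with a discontinuous gradient.
\end{abstract}

\section{Introduction}

Let $\{Z_n\}_{-\infty}^{\infty}$ be a stationary and ergodic sequence in $\R^k$
and let $F:\R^d\times\R^k\to\R^d$ be measurable. Write $F_n(x)=F(x,Z_n)$. This
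paper is about the long-term behaviour of
\begin{equation}\label{rec}
X_0(v)=v,\qquad X_n(v)=F_n(X_{n-1}(v)),\quad n\ge1.
\end{equation}
The same recursion, started at a time $s\to-\infty$ and read at time $0$, is the
\emph{negative iteration}. The following notion is due to Gy\"orfi, Lovas and
R\'asonyi \cite{GLR}.

\begin{defin}
The iteration \eqref{rec} is strongly stable if there is a random vector $V^*$
with these two properties:
\begin{itemize}
\item[(I)] the process $\{X_n(V^*)\}_0^\infty$ is stationary and ergodic;
\item[(II)] $X_n(V)-X_n(V^*)\to0$ almost surely (a.s.) for every random vector
$V$, which may depend on the whole driving sequence.
\end{itemize}
\end{defin}

Let $\|g\|$ denote the Lipschitz constant of a map $g$. Theorem 1 of \cite{GLR},
which builds on Elton \cite{Elt} and Diaconis and Freedman \cite{DF}, gives
strong stability when $\log^+\|F_1\|$ and $\log^+|F_1(0)|$ are integrable and
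\begin{equation}\label{old}
\EXP\{\log\|F_n\circ\dots\circ F_1\|\}<0\quad\text{for some }n.
\end{equation}
(The condition on $F_1(0)$ is used in the proof there, although it is left out
of the statement.) Figliaggi, Matias and Pereira \cite{FMP} recently relaxed the
condition on $F_1(0)$ in Elton's theorem, keeping \eqref{old}.

Condition \eqref{old} is restrictive for two reasons. First, it takes a supremum
over the whole space, including regions that no stationary solution visits. It
fails, for instance, for the Lindley recursion. Local conditions for continuous
maps were studied in the i.i.d.\ case by Le Jan \cite{LeJ}, Steinsaltz
\cite{Ste}, and Barrientos and Malicet \cite{BM}. For smooth maps with ergodic
driving, J\"ager and Keller \cite{JK} studied compact invariant sets all of whose
invariant measures have negative exponents.

Second, \eqref{old} excludes jumps, and with them threshold models and
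discontinuous gradients. The conditional contraction of Debaly and Truquet
\cite{DT} allows some discontinuous maps, but it implies continuity in
probability and so rules out a jump at a fixed location. For i.i.d.\ noise with a
density, Markov chain methods give convergence in law, see Chan and Tong
\cite{CT}. This is weaker than strong stability: Doukhan and Truquet \cite{DoT}
exhibit a uniformly ergodic discontinuous autoregression whose stationary version
is not a causal function of its noise.

Without noise, maps made of finitely many contracting branches are known to be
typically asymptotically periodic in several settings. See Nogueira, Pires and
Rosales \cite{NPR} for the line, and Gaiv\~ao and Pires \cite{GP} and Jain and
Liverani \cite{JL} for higher dimensions. For injective branches on the line,
Gaiv\~ao \cite{Gai} showed that the exceptional translations of the partition
form a set of Hausdorff dimension zero.

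We remove both restrictions at once, for an arbitrary stationary and ergodic
driving sequence. The branches of $F$ may expand. The main difficulty is that a
stationary solution could come back to the discontinuities so closely that every
neighbourhood of it is torn apart. In the theory of maps with singularities this
is usually excluded by assumption, see Katok and Strelcyn \cite{KS}. We prove
that, outside a zero-dimensional set of thresholds, it happens to no solution
with a negative exponent, whatever the rest of the dynamics does.

Section \ref{sec2} contains the general theorems. Sections \ref{sec3},
\ref{sec4} and \ref{sec5} deal with threshold autoregression, the Lindley process
and the Langevin iteration.

\section{Iterated ergodic function systems with thresholds}\label{sec2}

Fix $m\ge0$ and call the elements of $S=\{0,1\}^m$ \emph{regimes}. Let
$G^\sigma:\R^d\times\R^k\to\R^d$, $\sigma\in S$, and $h:\R^d\times\R^k\to\R^m$ be
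measurable, and Lipschitz in the first variable. For a vector of thresholds
$\theta\in\R^m$ put
\[
F(x,z)=G^\sigma(x,z),\qquad\text{where }\sigma_j={\bf 1}\{h_j(x,z)>\theta_j\},
\quad 1\le j\le m.
\]
For $m=0$ there is a single branch, and this is the setting of Theorem 1 in
\cite{GLR}. Write $G_t^\sigma=G^\sigma(\cdot,Z_t)$ and
$h_t=(h_{t,j})_j=h(\cdot,Z_t)$. For a sequence $w$ of regimes let
\[
G^w_{s,t}=G_t^{w_t}\circ\dots\circ G_{s+1}^{w_{s+1}},\qquad s\le t,
\]
with $G^w_{s,s}$ the identity. An \emph{orbit} on an interval of times is a
sequence $(x_t,w_t)$ such that
\begin{equation}\label{orbit}
x_t=G_t^{w_t}(x_{t-1}),\qquad
(2w_{t,j}-1)\big(h_{t,j}(x_{t-1})-\theta_j\big)\ge0,\quad 1\le j\le m,
\end{equation}
whenever $t-1$ and $t$ belong to the interval. Thus an orbit follows
\eqref{rec}, except that a \emph{tie} $h_{t,j}(x_{t-1})=\theta_j$ may be broken
either way.

A \emph{solution} is a stationary process $\{(\xi_t,W_t,Z_t)\}_{-\infty}^\infty$,
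possibly on a larger probability space, such that $(\xi_t,W_t)$ is a.s.\ an
orbit. Apart from the ties, this is a weak solution in the sense of \cite{BFL}.
Since $\{Z_t\}$ is ergodic, almost every ergodic component of a solution is a
solution.

For a Lipschitz map $g$ set
\[
\|g\|_{x,r}=\sup_{0<|y-x|\le r}\frac{|g(y)-g(x)|}{|y-x|},\qquad
\|g\|_x=\lim_{r\downarrow0}\|g\|_{x,r}.
\]
If $g$ is differentiable at $x$, then $\|g\|_x$ is the norm of its derivative. In
general $\|g\|_x\le\|g\|$ and $\|f\circ g\|_x\le\|f\|_{g(x)}\|g\|_x$.

Given a realization of the noise, a point $v$ is \emph{attracting} if there are
$\delta,a,C>0$ such that the iterations started from the points $v'$ with
$|v'-v|\le\delta$ all use the same regimes, have no ties, and satisfy
\[
|X_n(v')-X_n(v)|\le C2^{-an}|v'-v|,\qquad n\ge0.
\]

Logarithms are to base $2$. We realize $\{Z_t\}$ on its completed path space
$\Omega$, with shift $T$. Events asserting the existence of an orbit with given
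measurable properties are then measurable, by the projection theorem. We often
use the following form of the Poincar\'e recurrence theorem: for every stationary
real sequence $\{g_n\}$,
\begin{equation}\label{poin}
g_0\le\limsup_{n\to\infty}g_n\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{main}
Suppose that
\begin{itemize}
\item[(i)] $\EXP\{\log^+(\|G_1^\sigma\|+|G_1^\sigma(0)|+\|h_1\|)\}<\infty$ for
every $\sigma\in S$.
\end{itemize}
There is a non-random Borel set $D\subset\R$ of Hausdorff dimension zero for
which the following holds. Let $\theta\in(\R\setminus D)^m$, and assume that the
negative iteration is ultimately bounded:
\begin{itemize}
\item[(ii)] $\displaystyle R:=\sup_{r>0}\,\limsup_{s\to-\infty}\,\sup|x_0|<\infty$
a.s., the last supremum being over the orbits on $[s,0]$ with $|x_s|\le r$.
\end{itemize}
Then the next two conditions are equivalent.
\begin{itemize}
\item[(iii)] Every ergodic solution satisfies
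\begin{equation}\label{neg}
\EXP\{\log\|G^W_{0,n}\|_{\xi_0}\}<0\quad\text{for some }n,
\end{equation}
where $n$ may depend on the solution.
\item[(iv)] There are a non-random integer $\kappa\ge1$ and a random set $\cA_0$
of $\kappa$ attracting points such that the sets $\cA_n=\cA_0\circ T^n$ satisfy
$F_n(\cA_{n-1})=\cA_n$. Moreover, a.s.\ for every $r$ there are $a,C>0$ such that
each orbit on $[0,\infty)$ with $|x_0|\le r$ satisfies, for some $v\in\cA_0$,
\[
|x_n-X_n(v)|\le C2^{-an},\qquad n\ge0.
\]
\end{itemize}
Under these conditions the following are equivalent:
\begin{itemize}
\item[(a)] the iteration is strongly stable;
\item[(b)] $\kappa=1$;
\item[(c)] $X_n(v)-X_n(v')\to0$ in probability for all non-random $v,v'$.
\end{itemize}
If $m=0$, then (i), (ii) and (iii) always imply strong stability.
\end{theorem}

Proposition \ref{global} below shows that this contains Theorem 1 of \cite{GLR}.
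The set $D$ comes from the next result, in which neither (ii) nor (iii) is
assumed.

\begin{theorem}\label{local}
Under (i) there is a non-random Borel set $D\subset\R$ of Hausdorff dimension
zero such that, for every $\theta\in(\R\setminus D)^m$ and every ergodic solution
satisfying \eqref{neg}, the point $\xi_0$ is a.s.\ attracting.
\end{theorem}

We need three lemmas. The first is a version of the usual local contraction
estimate, cf.\ \cite{LeJ,BM}. In it the regimes are frozen, so the thresholds
play no role.

\begin{lemma}\label{pesin}
Assume (i) and let an ergodic solution satisfy \eqref{neg}. There is a constant
$a>0$ such that the following hold a.s.
\begin{itemize}
\item[(1)] For every $\eta>0$, all large $N$ and all $0\le s\le t\le N$,
\[
|\xi_s|\le2^{\eta N},\qquad\|h_{t+1}\|\le2^{\eta N},\qquad
\|G^W_{s,t}\|_{\xi_s,2^{-\eta N}}\le2^{-a(t-s)+\eta N}.
\]
\item[(2)] There are $\delta,C>0$ with $\|G^W_{0,n}\|_{\xi_0,\delta}\le C2^{-an/2}$
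for all $n\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b_n=1+\|h_n\|+\max_\sigma(\|G_n^\sigma\|+|G_n^\sigma(0)|)$. By (i) and the
Borel--Cantelli lemma, $\log b_n=o(n)$ a.s. The increments of
$g_n=\log(1+|\xi_n|)$ satisfy $g_n-g_{n-1}\le\log b_n$, so $g_n/n$ has an a.s.\
limit by the ergodic theorem. The limit is $0$, as $g_n/n\to0$ in probability.
This gives the first two bounds in (1).

Let \eqref{neg} hold with $n=p$. By monotone convergence there is $r>0$ such that
the integrable variables
\[
\zeta_t=\max\{\log\|G^W_{t,t+p}\|_{\xi_t,r},-1/r\}
\]
have a negative mean, say $-ap$. For each $c\in\{0,\dots,p-1\}$ the averages of
$\zeta_c,\zeta_{c+p},\zeta_{c+2p},\dots$ converge a.s.\ to a finite limit. By
ergodicity these $p$ limits have arithmetic mean $-ap$. Choose a (random) $c$
whose limit is at most $-ap$. The sum of $\zeta_t$ over any $l$ consecutive points
of $(c+p\Z)\cap[0,N]$ is then at most $-apl+o(N)$, uniformly.

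Split $[s,t]\subset[0,N]$ into full blocks $[u,u+p]$, $u\in c+p\Z$, and at most
$2p$ single steps at the two ends. Assign the factor $2^{\zeta_u}$ to a block and
the factor $b_u$ to a step $[u-1,u]$. The product of the factors is at most
$2^{-a(t-s)+\phi(N)}$, where $0\le\phi(N)=o(N)$. If
$|y-\xi_s|\le r2^{-\phi(N)}$, induction shows that $|G^W_{s,u}(y)-\xi_u|\le r$ at
the start $u$ of each block. So all the factors apply, and
\[
|G^W_{s,t}(y)-\xi_t|\le2^{-a(t-s)+\phi(N)}|y-\xi_s|.
\]
This proves (1). For $s=0$ the product is at most
$2^{-at+\phi(t)}\le C2^{-at/2}$ for all $t$, and the same induction gives (2) with
$\delta=r/C$.
\end{proof}

The second lemma is the main step. It is deterministic and assumes nothing about
the maps. Fix $a,\eps>0$, a horizon $N$, and maps $G_t^\sigma,h_t$ for
$1\le t\le N+1$. For each $0\le s\le N$ let $\cC_s$ be a family of at most
$2^{\eps N}$ non-empty subsets of $\R^d$, called \emph{cells}. A \emph{label} on
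$[s,s']\subset[0,N]$ is a pair $(K,w)$, with $K\in\cC_s$ and
$w=(w_{s+1},\dots,w_{s'})$, such that
\begin{equation}\label{label}
\diam h_{t+1,j}\big(G^w_{s,t}(K)\big)\le2^{-a(t-s)+\eps N},\qquad
s\le t\le s',\quad1\le j\le m.
\end{equation}
This notion does not involve $\theta$. An orbit on $[0,N]$ is \emph{tame} if each
$x_s$ lies in a cell $K\in\cC_s$ such that $(K,(w_{s+1},\dots,w_N))$ is a label.
Dyadic intervals are taken half-open.

\begin{lemma}\label{count}
Let $m,\Gamma\ge1$ be integers and let $a,\gamma>0$. There are
$\eps\in(0,a/2)$ and $N_0$, depending only on these four numbers, with the
following property. For $N\ge N_0$ and any maps and cells as above, there is a
finite family $\cB$ of dyadic intervals with
\begin{equation}\label{content}
\sum_{J\in\cB}|J|^\gamma\le2^{-\eps N/2}
\end{equation}
such that, if $\theta\in[-\Gamma,\Gamma)^m$ has no coordinate in $\bigcup\cB$,
then every tame orbit with thresholds $\theta$ satisfies
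\begin{equation}\label{margin}
|h_{N+1,j}(x_N)-\theta_j|>2^{-aN/2},\qquad1\le j\le m.
\end{equation}
\end{lemma}

Deducing that few thresholds are bad from the fact that few regime sequences
occur is the strategy of Gaiv\~ao \cite{Gai}, and it is the last step below. In
\cite{Gai} the count of regime sequences rests on the geometry of the line. Here
we obtain it by varying $\theta$. A given label can come close to only a few
thresholds, so for most $\theta$ only a small fraction of the labels can branch.
We repeat this gain over a fixed number of scales.

\begin{proof}
\emph{Scales.} Choose integers $Q\ge\max\{2,(m+2)/\gamma\}$ and $\ell\ge2Q/a$, and
put
\[
q=2Qm\ell,\qquad\eps=\frac1{2\ell Q^q},\qquad
p=\Big\lfloor\frac N{\ell Q^q}\Big\rfloor,\qquad p_i=Q^ip,\qquad n_i=\ell p_i.
\]
Then $\eps<a/2$ and $n_q\le N$. For large $N$ we have $p\ge\eps N$ and
$p\ge2\log(m+1)$. Since $-an_i+\eps N\le-2Qp_i+p\le-p_{i+1}$, every label on
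$[s,s']$ satisfies
\begin{equation}\label{small}
\diam h_{t+1,j}\big(G^w_{s,t}(K)\big)\le2^{-p_{i+1}}\quad\text{if }s+n_i\le t\le s'.
\end{equation}
For $0\le i\le q$, divide $[N-n_q,N]$ into consecutive time intervals of length
$n_i$, the \emph{blocks of level $i$}. Divide $[-\Gamma,\Gamma)^m$ into
$(2\Gamma)^m2^{mp_i}$ dyadic cubes of side $2^{-p_i}$, the \emph{cubes of level
$i$}.

For a block $\beta=[s,s']$ and a cube $I$, of any levels, let $\cL(\beta,I)$ be
the set of labels $(K,w)$ on $\beta$ that have a witness. A \emph{witness} is a
tame orbit, with thresholds in $I$, that has $x_s\in K$ and uses the regimes $w$
on $\beta$. If a block $\beta$ of level $i+1$ consists of the blocks
$\beta_1,\dots,\beta_Q$ of level $i$, then
\begin{equation}\label{prod}
|\cL(\beta,I)|\le|\cL(\beta_1,I)|\cdots|\cL(\beta_Q,I)|.
\end{equation}
Indeed, $(K,w)$ restricts to a label on $\beta_1$, the tameness of its witness
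supplies labels on $\beta_2,\dots,\beta_Q$, and these $Q$ labels determine
$(K,w)$.

\emph{The family $\cB$.} Let $0\le i<q$, let $\beta=[s,s']$ be a block of level
$i+1$, and let $I$ be a cube of level $i$. Say that a label $(K,w)$ on $\beta$
\emph{touches} a dyadic interval $J$ of length $2^{-p_{i+1}}$ if $J$ meets the
convex hull of $h_{t+1,j}(G^w_{s,t}(K))$ for some $j$ and some $t$ with
$s+n_i\le t<s'$. By \eqref{small}, a label touches at most $2mN$ intervals. Put
$J$ into $\cB$ if it is touched by more than $2^{-p_i}|\cL(\beta,I)|$ labels of
$\cL(\beta,I)$. Each pair $(\beta,I)$ contributes at most $2mN2^{p_i}$ intervals.

Next let $\beta^*=[N-n_q,N]$. Consider each cube $I$ of level $q$ with
$|\cL(\beta^*,I)|\le2^{p_q}$, each $(K,w)\in\cL(\beta^*,I)$ and each $j$. Put into
$\cB$ the dyadic intervals of length $2^{-p_{q+1}}$ that meet the closed
$2^{-p_{q+1}}$-neighbourhood of $h_{N+1,j}(G^w_{N-n_q,N}(K))$. By \eqref{small}
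there are at most four of them.

With constants $C,C'$ depending only on $m,\Gamma,a,\gamma$, we get
\[
\sum_{J\in\cB}|J|^\gamma\le CN\sum_{i=0}^q2^{(m+1)p_i}\,2^{-\gamma Qp_i}
\le C'N2^{-p}.
\]
This gives \eqref{content} for large $N$.

\emph{Counting labels.} Let $\theta$ have no coordinate in $\bigcup\cB$, and
suppose that it has a tame orbit. Let $I_i$ be the cube of level $i$ containing
$\theta$. Let $M_i\ge1$ be the maximum of $|\cL(\beta,I_i)|$ over the blocks
$\beta$ of level $i$. We claim that
\begin{equation}\label{recur}
M_{i+1}\le M_i+m2^{-p_i}M_i^Q,\qquad0\le i<q.
\end{equation}
Fix a block $\beta=[s,s']$ of level $i+1$ and write
$I_{i+1}=J_1\times\dots\times J_m$. No $J_j$ belongs to $\cB$, and
$\cL(\beta,I_{i+1})\subset\cL(\beta,I_i)$. So, by \eqref{prod}, at most
$m2^{-p_i}M_i^Q$ labels of $\cL(\beta,I_{i+1})$ touch one of $J_1,\dots,J_m$.

Let $(K,w)$ and $(K,w')$ be two of the remaining labels, and suppose that $w$ and
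$w'$ agree up to a time $t$ with $s+n_i\le t<s'$. At time $t$ both witnesses lie
in $G^w_{s,t}(K)$. The image of this set under $h_{t+1,j}$ lies strictly below
every point of $J_j$, or strictly above every point of $J_j$. The $j$th
thresholds of both witnesses belong to $J_j$, so \eqref{orbit} gives
$w_{t+1}=w'_{t+1}$. By induction, each remaining label is determined by its
restriction to $\beta_1$. There are at most $M_i$ such restrictions, and
\eqref{recur} follows.

Put $v_i=(\log M_i)/p_i$. Since $M_0\le2^{\eps N+mn_0}$, we have
$v_0\le1+m\ell$. By \eqref{recur} and $p\ge2\log(m+1)$,
\[
v_{i+1}\le\max\Big\{\frac{v_i}Q,\;v_i-\frac1Q\Big\}+\frac1{2Q}.
\]
As $y/Q\le y-1/Q$ for $y\ge1$, induction yields $v_i\le1+m\ell-i/(2Q)$ for
$0\le i\le q$. In particular $v_q\le1$, that is, $|\cL(\beta^*,I_q)|\le2^{p_q}$.

\emph{Conclusion.} The cube $I_q$ was therefore used in the second part of the
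definition of $\cB$. Every tame orbit with thresholds $\theta$ is a witness for
some $(K,w)\in\cL(\beta^*,I_q)$, and then $x_N\in G^w_{N-n_q,N}(K)$. Hence
$|h_{N+1,j}(x_N)-\theta_j|>2^{-p_{q+1}}$ for every $j$. Finally,
$p_{q+1}=Qn_q/\ell\le aN/2$.
\end{proof}

We apply Lemma \ref{count} to the random maps, with cells that are fixed cubes or
random closed balls. Then $\{(K,w)\in\cL(\beta,I)\}$ is an event by the
projection theorem, and hence so is $\{J\in\cB\}$. The third lemma turns the
random families into a non-random exceptional set.

\begin{lemma}\label{frost}
For each $n$, let $B_n$ be the union of a random family $\cB_n$ of dyadic
intervals, defined under a probability $\PROB_n$. Suppose that
$\sum_{J\in\cB_n}|J|^\gamma\le c_n$, where the constants $c_n$ are summable. Then
$\{y\in\R:\sum_n\PROB_n\{y\in B_n\}=\infty\}$ is a Borel set of Hausdorff
dimension at most $\gamma$.
\end{lemma}

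\begin{proof}
The set is Borel by Fubini's theorem. By Frostman's lemma
\cite[Theorem 8.8]{Mat}, a Borel set of dimension greater than $\gamma$ carries a
probability measure $\nu$ with $\nu(J)\le C|J|^\gamma$ for all intervals $J$. For
any such $\nu$,
\[
\int\sum_n\PROB_n\{y\in B_n\}\,\nu(dy)=\sum_n\EXP_n\{\nu(B_n)\}
\le C\sum_nc_n<\infty.
\]
So $\nu$ gives measure zero to the set in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
For $m=0$ the assertion is Lemma \ref{pesin}(2). Let $m\ge1$. For each integer
$i\ge1$, let $\eps_i$ be given by Lemma \ref{count} with $a=\gamma=1/i$ and
$\Gamma=i$, and put $\eta_i=\eps_i/(3d)$. Cover the ball
$\{|x|\le2^{\eta_iN}\}$ by $O(2^{2d\eta_iN})$ cubes of diameter $2^{-\eta_iN}$.
For large $N$ there are at most $2^{\eps_iN}$ of them, and we use them as cells
at all times. Let $B_{i,N}$ be the union of the resulting family of intervals.
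It depends on the noise, but not on $\theta$ or on any solution. Set
\[
D_i=\Big\{y:\sum_N\PROB\{y\in B_{i,N}\}=\infty\Big\},\qquad
D=\bigcap_{l\ge1}\bigcup_{i\ge l}D_i.
\]
By Lemma \ref{frost}, $D_i$ has dimension at most $1/i$. Hence $D$ has dimension
zero.

Fix $\theta\in(\R\setminus D)^m$ and an ergodic solution satisfying \eqref{neg},
and take $a$ from Lemma \ref{pesin}. Choose $i$ so large that $1/i\le a/2$,
$\theta\in[-i,i)^m$, and no coordinate of $\theta$ lies in $D_i$. By the
Borel--Cantelli lemma, a.s.\ no coordinate of $\theta$ lies in $B_{i,N}$ for
large $N$. By Lemma \ref{pesin}(1), a.s.\ for large $N$, each $\xi_s$ with
$0\le s\le N$ lies in a cell $K$, and for $s\le t\le N$
\[
\diam h_{t+1,j}\big(G^W_{s,t}(K)\big)
\le2\cdot2^{\eta_iN}\,2^{-a(t-s)+\eta_iN}\,2^{-\eta_iN}
\le2^{-(t-s)/i+\eps_iN}.
\]
So the solution is tame on $[0,N]$, and \eqref{margin} gives
\[
\min_j|h_{N+1,j}(\xi_N)-\theta_j|>2^{-N/(2i)}\ge2^{-aN/4}
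\quad\text{for all large }N.
\]
In particular there are finitely many ties at positive times. By \eqref{poin}
there are a.s.\ none. Therefore, for some random $c>0$,
\[
\min_j|h_{n+1,j}(\xi_n)-\theta_j|\ge c2^{-an/4},\qquad n\ge0.
\]
On the other hand, Lemma \ref{pesin}(2) gives, for $|v-\xi_0|\le\delta$,
\[
|h_{n+1}(G^W_{0,n}(v))-h_{n+1}(\xi_n)|\le\|h_{n+1}\|\,C2^{-an/2}\delta.
\]
Since $\log^+\|h_{n+1}\|=o(n)$, we can decrease $\delta$ so that the right side is
less than $c2^{-an/4}$ for all $n$. By induction on $n$, the iteration started
from such a $v$ has no ties and uses the regimes $W$. Thus
$X_n(v)=G^W_{0,n}(v)$, and $\xi_0$ is attracting.
\end{proof}

To pass from Theorem \ref{local} to Theorem \ref{main} we use the
Krylov--Bogolyubov theorem for random dynamical systems, see
\cite[Section 1.6]{Arn} or \cite[Chapter 6]{Cra}, in the following form. Let
$\tau$ be a homeomorphism of a Polish space $Y$, and let
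$\mathcal K(\omega)\subset Y$ be a non-empty random compact set with
$\tau\mathcal K(\omega)=\mathcal K(T\omega)$. Then the graph of $\mathcal K$
carries a $T\times\tau$-invariant probability measure with first marginal
$\PROB$.

\begin{proof}[Proof of Theorem \ref{main}]
Take $D$ from Theorem \ref{local}, and assume (ii) and (iii). Let $\cY$ be the set
of orbits on $\Z$ with $|x_t|\le R\circ T^t$ for all $t$. Since \eqref{orbit} is a
closed condition, $\cY$ is a random compact subset of $(\R^d\times S)^{\Z}$. The
shift maps $\cY(\omega)$ onto $\cY(T\omega)$. Put
$\cA_t=\{x_t:(x,w)\in\cY\}$.

Consider any sequence of orbits on $[s_n,\infty)$ with $s_n\to-\infty$ and
$|x_{s_n}|\le r$. By (ii) and a diagonal argument, a subsequence converges
coordinatewise to an element of $\cY$. Hence $\cY\ne\emptyset$ and, a.s.\ for
every $r$,
\begin{equation}\label{pull}
\sup\{\dist(x_0,\cA_0):\text{orbits on }[-n,0]\text{ with }|x_{-n}|\le r\}\to0.
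\end{equation}

\emph{Step 1: the orbits in $\cY$ have no ties.} Call a closed ball $B$
\emph{good} if the iterations started in $B$ all use the same regimes, have no
ties, and $\diam X_n(B)\to0$. Let $O_0$ be the union of the interiors of the good
balls with rational centre and radius, and let $O_t=O_0\circ T^t$. Every
attracting point belongs to $O_0$.

The orbits in $\cY$ with $x_t\notin O_t$ for all $t$ form a random compact set,
which is again equivariant under the shift. It is non-empty with probability $0$
or $1$. In the second case it carries a solution by the Krylov--Bogolyubov
theorem, and hence an ergodic solution. This contradicts (iii) and Theorem
\ref{local}. So, a.s., the open sets $\{x_t\in O_t\}$, $t\in\Z$, cover $\cY$.

By compactness there is a non-random $n$ such that, with positive probability,
every orbit in $\cY$ has $x_t\in O_t$ for some $|t|\le n$. By the ergodic
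theorem, a.s.\ every orbit in $\cY$ has $x_t\in O_t$ at arbitrarily early and at
arbitrarily late times. The early visits show that it has no ties, so
$F_t(\cA_{t-1})=\cA_t$. Now take a visit at a time $t>0$. By continuity of the
branches and of $h$, a small ball around $x_0$ follows the same regimes without
ties up to time $t$, and is mapped into a ball that is good at time $t$. Hence
$\cA_0\subset O_0$.

\emph{Step 2: $\cA_0$ is finite.} The compact set $\cA_0$ is covered by finitely
many good balls. Choose $M$ such that $M$ balls suffice with some probability
$c>0$. On that event $\cA_n=X_n(\cA_0)$ is covered by $M$ sets whose diameters
tend to zero. By stationarity, for every $\delta>0$, with probability at least $c$
the set $\cA_0$ has no $M+1$ points at mutual distances greater than $\delta$.
Letting $\delta\downarrow0$ gives $\PROB\{|\cA_0|\le M\}\ge c$.

The sequence $|\cA_n|$ is non-increasing, stationary and ergodic, so it equals a
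constant $\kappa\le M$. Thus $F_n:\cA_{n-1}\to\cA_n$ is a bijection and
$|\cY|=\kappa$. A uniformly chosen element of $\cY$ is a solution. Theorem
\ref{local}, applied to its ergodic components, shows that a.s.\ all points of
$\cA_0$ are attracting.

\emph{Step 3: every orbit is attracted.} Let $\delta_0$ be the largest number of
the form $1/l$, $l=1,2,\dots$, that can serve as $\delta$ for all these $\kappa$
attracting points, and let $\delta_n=\delta_0\circ T^n$. Fix an integer $r$. By
stationarity and \eqref{pull}, with probability tending to $1$, all orbits on
$[0,n]$ with $|x_0|\le r$ end within distance $\delta_n$ of $\cA_n$. So a.s.\ this
happens for some $n$. From that time on the definition of an attracting point
applies, and before that time the orbits are uniformly bounded. This proves (iv).

\emph{Step 4: (iv) implies (iii).} For an ergodic solution, (iv) gives
$\dist(\xi_n,\cA_n)\to0$, so $\xi_0\in\cA_0$ by \eqref{poin}. As $\xi_0$ is
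attracting, $\limsup_n\frac1n\log\|G^W_{0,n}\|_{\xi_0}<0$ a.s. By (i) and
Kingman's subadditive ergodic theorem, this upper limit equals
$\inf_n\frac1n\EXP\{\log\|G^W_{0,n}\|_{\xi_0}\}$, and \eqref{neg} follows. Applying
\eqref{poin} to the Hausdorff distance shows in the same way that the set in (iv)
is unique.

\emph{Step 5: strong stability.} If $\cA_0=\{V^*\}$, then $X_n(V^*)=V^*\circ T^n$
is stationary and ergodic. Property (II) follows from (iv), which holds for all
initial values at once. So (b) implies (a), and clearly (a) implies (c).

Suppose that $\kappa\ge2$, and let $g_n>0$ be the smallest distance between two
points of $\cA_n$. The points of $\cA_0$ are attracting. So there are rational
$v,v'$ such that, with positive probability, they are attracted by two different
points of $\cA_0$. On this event $|X_n(v)-X_n(v')|\ge g_n-o(1)$. Since the law of
$g_n$ does not depend on $n$, (c) fails.

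Finally, suppose that $m=0$ and $\kappa\ge2$, and take a ball $B\supset\cA_0$. The
set $X_n(B)$ is connected, contains $\cA_n$, and lies within distance $C2^{-an}$
of $\cA_n$. Hence $g_n\le2C2^{-an}$, which contradicts \eqref{poin}.
\end{proof}

When $\kappa=1$, \eqref{pull} shows that $V^*$ is the a.s.\ limit of the negative
iteration. The case $m=0$ of the next proposition recovers Theorem 1 of
\cite{GLR}.

\begin{prop}\label{global}
Put $L_{s,t}=\max_w\|G^w_{s,t}\|$. If (i) holds and $\EXP\{\log L_{0,n}\}<0$ for
some $n$, then (ii) and (iii) hold for every $\theta$.
\end{prop}

\begin{proof}
Condition (iii) follows from $\|G^W_{0,n}\|_{\xi_0}\le L_{0,n}$. Let
$b_t=\max_\sigma|G^\sigma_t(0)|$. By telescoping,
\[
|G^w_{s,0}(x)|\le L_{s,0}|x|+\sum_{s<t\le0}L_{t,0}\,b_t.
\]
As $t\to-\infty$, $L_{t,0}$ decays exponentially a.s.\ by Kingman's theorem, while
$\log^+b_t=o(|t|)$ by (i). So $R\le\sum_{t\le0}L_{t,0}b_t<\infty$ a.s.
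\end{proof}

We now give a condition for $\kappa=1$ in the presence of jumps. It is modelled on
the renovating events of Borovkov \cite{Bor}. His events make the trajectories
coincide. Ours only make them share their regimes for a while, and a threshold
could separate them afterwards. Lemma \ref{count} controls this even on very rare
events, because \eqref{content} holds for every realization of the noise.

\begin{theorem}\label{renov}
Assume (i), let $m\ge1$, and let $\Theta\subset(\R\setminus D)^m$ be a set of
thresholds for which (ii) and (iii) hold. Suppose that we are given a constant
$a>0$, a non-random non-decreasing function $\psi(t)=o(t)$, random closed balls
$K_s$, and events $E_n$ with $\PROB\{E_n\}>0$, none of them depending on $\theta$.
Suppose that for all $\theta\in\Theta$ and $n\ge1$, a.s.\ on $E_n$:
\begin{itemize}
\item[(R1)] $\cA_s\subset K_s$ for $s\ge0$, and the regime sequence $w$ of each
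point of $\cA_0$ satisfies
\[
(1+\|h_{t+1}\|)\diam G^w_{s,t}(K_s)\le2^{-a(t-s)+\psi(t)},\qquad0\le s\le t;
\]
\item[(R2)] these regime sequences agree at the times $1,\dots,n$.
\end{itemize}
Then there is a set $D'\subset\R$ of Hausdorff dimension zero such that the
iteration is strongly stable for every $\theta\in\Theta\cap(\R\setminus D')^m$.
\end{theorem}

\begin{proof}
For each $i\ge1$ apply Lemma \ref{count} with the given $a$, with $\gamma=1/i$ and
$\Gamma=i$, and with $\cC_s=\{K_s\}$. For large $n$, let $B'_{i,n}$ be the union of
the intervals obtained for all horizons $N\ge n$. The bounds
$\sum_{N\ge n}2^{-\eps N/2}$ given by \eqref{content} are summable in $n$. By Lemma
\ref{frost} with $\PROB_n=\PROB\{\cdot\mid E_n\}$, the set
\[
D'_i=\Big\{y:\sum_n\PROB\{y\in B'_{i,n}\mid E_n\}=\infty\Big\}
\]
has dimension at most $1/i$. Put $D'=\bigcap_l\bigcup_{i\ge l}D'_i$.

Let $\theta\in\Theta\cap(\R\setminus D')^m$. Choose $i$ such that
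$\theta\in[-i,i)^m$ and no coordinate of $\theta$ lies in $D'_i$, and let $\eps$ be
the corresponding constant. Choose $n$ so large that
$\sum_j\PROB\{\theta_j\in B'_{i,n}\mid E_n\}<1$ and $\psi(N)\le\eps N$ for all
$N\ge n$. With positive probability, $E_n$ occurs and no coordinate of $\theta$
lies in $B'_{i,n}$. We work on this event.

By (R1), the orbits started in $\cA_0$ are tame on $[0,N]$ for every $N\ge n$, so
they satisfy \eqref{margin}. If their regimes agree up to time $N$, then by (R1)
with $s=0$ their values of $h_{N+1,j}(x_N)$ differ by at most
$2^{-aN+\eps N}\le2^{-aN/2}$. By \eqref{margin}, the regimes also agree at time
$N+1$. Starting from (R2), we find that they agree forever. Now (R1) gives
$\diam\cA_t\to0$. By \eqref{poin}, $\diam\cA_0=0$ with positive probability, so
$\kappa=1$.
\end{proof}

\begin{remark}
With jumps, (i)--(iii) alone do not give $\kappa=1$. The noiseless map
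$F(x)=x/2+{\bf 1}\{x>\theta\}$ has the two attracting fixed points $0$ and $2$ for
every $\theta\in(0,2)$.
\end{remark}

\begin{remark}
The set $D$ cannot be taken countable. This is seen from the classical contracted
rotations, cf.\ Laurent and Nogueira \cite{LN}. Let
$F(x)=x/2+{\bf 1}\{x\le\theta\}$. For irrational $\alpha\in(0,1)$ and
$u\in[0,1)$ put
\[
\varphi(u)=\sum_{i\ge1}2^{-i}\lceil i\alpha-u\rceil,\qquad
\vartheta(\alpha)=\varphi(1-\alpha)=\sum_{i\ge1}2^{-i}\lfloor(i+1)\alpha\rfloor.
\]
The function $\varphi$ is strictly decreasing, and
\[
\varphi\big((u+\alpha)\bmod1\big)=\varphi(u)/2+{\bf 1}\{u\ge1-\alpha\}.
\]
So for $\theta=\vartheta(\alpha)$ and uniformly distributed $u$, the sequence
$\xi_n=\varphi((u+n\alpha)\bmod1)$ gives an ergodic solution with a non-atomic
law. It cannot lie in a fixed finite set. Thus (i)--(iii) hold and (iv) fails. The
last series defines a strictly increasing function $\vartheta$ on $[0,1]$, so $D$
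is uncountable.

The same example shows that mere continuity of $h$ is not enough. The function
$h(x)=\sup\{\alpha\in[0,1]:\vartheta(\alpha)\le x\}$, with $\sup\emptyset=0$, is
continuous. As $\vartheta$ is right-continuous, $h(x)\le\alpha$ is equivalent to
$x\le\vartheta(\alpha)$ for $\alpha\in(0,1)$. So for
$F(x)=x/2+{\bf 1}\{h(x)\le\theta\}$ every irrational $\theta\in(0,1)$ is
exceptional.
\end{remark}

\begin{remark}
The displacement condition of \cite{FMP} can be accommodated by moving the
origin. Given a random vector $\varphi_0$ on $\Omega$, put
$\varphi_n=\varphi_0\circ T^n$ and apply the theorems to $X_n-\varphi_n$, which is
driven by $(Z_n,\varphi_{n-1},\varphi_n)$. This replaces $|G_1^\sigma(0)|$ in (i) by
$|G_1^\sigma(\varphi_0)-\varphi_1|$, and (ii) is then required of the translated
iteration. The contraction hypothesis of Proposition \ref{global} and property
(iv) are unaffected by the translation.
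\end{remark}

\section{Threshold autoregression}\label{sec3}

Let $A^0,A^1$ be $d\times d$ matrices, let $b^0,b^1\in\R^d$, and consider
\begin{equation}\label{tar}
X_{n+1}=\begin{cases}
A^0X_n+b^0+Z_{n+1},&|X_n|\le\theta,\\
A^1X_n+b^1+Z_{n+1},&|X_n|>\theta.
\end{cases}
\end{equation}
Suppose that the operator norms satisfy $\|A^1\|\le\rho$ and $\|A^0\|\le L$, where
$0<\rho<1\le L$. The inner regime may thus have a unit root or be explosive.

\begin{prop}
Assume that $\EXP\{\log^+|Z_1|\}<\infty$. Fix $\theta_0>0$, put
$M=(1+L)\theta_0+|b^0|$ and $\pi=\PROB\{|Z_1|\le M\}$, and suppose that
\begin{equation}\label{tarc}
L^{1+\pi}\rho^{1-\pi}<1.
\end{equation}
Then \eqref{tar} has property (iv) for all $\theta\in(0,\theta_0]$ outside a set of
Hausdorff dimension zero. If, in addition, the $Z_n$ are i.i.d.\ with unbounded
support, then \eqref{tar} is strongly stable for all $\theta\in(0,\theta_0]$
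outside such a set.
\end{prop}

The law of $Z_1$ may be discrete. If $L=1$ and $Z_1$ is unbounded, then
\eqref{tarc} holds for every $\theta_0$.

\begin{proof}
Here $m=1$ and $h(x)=|x|$, and (i) holds. With $c_0=M+|b^1|$, every orbit
satisfies
\begin{equation}\label{near}
|x_t-A^1x_{t-1}-Z_t|\le c_0.
\end{equation}
Hence $R\le\sum_{i\ge0}\rho^i(c_0+|Z_{-i}|)<\infty$, which is (ii). Let
$\eta_t={\bf 1}\{|Z_t|\le M\}$. If $w_t=w_{t+1}=0$, then $|x_{t-1}|$ and $|x_t|$ are
at most $\theta_0$, so $\eta_t=1$. Thus
\begin{equation}\label{two}
{\bf 1}\{w_t=0\}+{\bf 1}\{w_{t+1}=0\}\le1+\eta_t.
\end{equation}
Every solution therefore has $\PROB\{W_1=0\}\le(1+\pi)/2$, and \eqref{tarc} gives
\eqref{neg} with $n=1$. The first assertion follows from Theorem \ref{main}.

For the second we apply Theorem \ref{renov} with $\Theta=(0,\theta_0]\setminus D$.
Let $U_t=\sum_{i\ge0}(A^1)^iZ_{t-i}$ and $r_0=c_0/(1-\rho)$. By \eqref{near}, the
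stationary sequence $g_t=\max_{x\in\cA_t}|x-U_t|$ satisfies
$g_t\le\rho g_{t-1}+c_0$. By \eqref{poin}, $\cA_t$ lies in the closed ball $K_t$
with centre $U_t$ and radius $r_0$.

Choose $z$ in the support of $Z_1$ so large that $|z|>M+1$ and that
$u=(I-A^1)^{-1}z$ satisfies $|u|>\theta_0+r_0+1+1/(1-\rho)$. Choose $c$ with
$\PROB\{|U_0-u|\le c\}>0$, and $l\ge1$ with $\rho^lc\le1$. Let $E_n$ be the
intersection of the three independent events
\begin{gather*}
\{|U_{-l}-u|\le c\},\qquad\{|Z_t-z|\le1\text{ for }-l<t\le n\},\\
\Big\{\Big|\sum_{i=n+1}^{n+t}(\eta_i-\pi)\Big|\le C+t^{2/3}
\text{ for all }t\ge1\Big\}.
\end{gather*}
The probability of the third does not depend on $n$, and it is positive for large
$C$ by Hoeffding's inequality. So $\PROB\{E_n\}>0$.

On $E_n$ we have $|U_t-u|\le1+1/(1-\rho)$ for $0\le t\le n$. At these times $K_t$
lies in the outer regime, which gives (R2). Also $\eta_1=\dots=\eta_n=0$, so
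$\sum_{s<i\le t}\eta_i\le\pi(t-s)+2(C+t^{2/3})$ for $0\le s\le t$. Summing
\eqref{two} shows that an orbit uses the inner regime at most
$(1+\pi)(t-s)/2+1+C+t^{2/3}$ times in $(s,t]$. Therefore
\[
\diam G^w_{s,t}(K_s)\le2r_0\big(L^{1+\pi}\rho^{1-\pi}\big)^{(t-s)/2}
(L/\rho)^{1+C+t^{2/3}},
\]
and (R1) follows from \eqref{tarc}.
\end{proof}

\section{Lindley process}\label{sec4}

Theorem \ref{main} goes beyond \eqref{old} even without thresholds. Take $d=k=1$,
$m=0$ and $F(x,z)=(x+z)^+$, where $Z_1$ is integrable and $\EXP\{Z_1\}<0$. The
stability of this recursion is classical, see Loynes \cite{Loy}. It has to be
treated separately in \cite{GLR}, because $\|F_n\circ\dots\circ F_1\|=1$ for all
$n$.

Condition (i) is clear. Put $\Sigma_s=Z_{s+1}+\dots+Z_0$, with $\Sigma_0=0$. For
$s<0$, the orbit started from $x$ at time $s$ has
\[
x_0=\max\Big\{x+\Sigma_s,\ \max_{s<t\le0}\Sigma_t\Big\}.
\]
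Since $\Sigma_s\to-\infty$ a.s., (ii) holds. If a solution had $\xi_0+Z_1\ge0$
a.s., then $\xi_n=\xi_0+Z_1+\dots+Z_n$ would tend to $-\infty$, which is
impossible. So $\|F_1\|_{\xi_0}=0$ with positive probability, and the expectation
in \eqref{neg} is $-\infty$ for $n=1$. Theorem \ref{main} gives strong stability.

\section{The Langevin iteration with a discontinuous gradient}\label{sec5}

Let $\{(Y_n,N_{n+1})\}_{-\infty}^\infty$ be stationary and ergodic, let
$\lambda>0$, and consider
\begin{equation}\label{lang}
X_{n+1}=X_n-\lambda H^{\sigma}(X_n,Y_n)+\sqrt{2\lambda}\,N_{n+1},\qquad
\sigma_j={\bf 1}\{h_j(X_n)>\theta_j\},
\end{equation}
where $m\ge1$ and the $H^\sigma$ are measurable. The case of a single Lipschitz
gradient is Corollary 1 of \cite{GLR}. As there, the data $Y_n$ and the noise
$N_n$ may depend on each other.

\begin{prop}
Assume the following.
\begin{itemize}
\item The maps $x\mapsto x-\lambda H^\sigma(x,y)$ have Lipschitz constants at most
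some $\rho\in(0,1)$. The functions $H^\sigma(0,\cdot)$ and
$H^\sigma-H^{\sigma'}$ are bounded for all $\sigma,\sigma'$.
\item Each $h_j$ is Lipschitz, and $|h_j(x)|\to\infty$ as $|x|\to\infty$.
\item $\EXP\{\log^+|N_1|\}<\infty$, and the law of $(N_1,\dots,N_n)$ has full
support for every $n$.
\end{itemize}
Then there is a set $D''\subset\R$ of Hausdorff dimension zero such that
\eqref{lang} is strongly stable for every $\theta\in(\R\setminus D'')^m$.
\end{prop}

\begin{proof}
Condition (i) holds, and Proposition \ref{global} gives (ii) and (iii). A countable
union of zero-dimensional sets is zero-dimensional. So it suffices to verify the
hypotheses of Theorem \ref{renov} for $\Theta=([-\Gamma,\Gamma]\setminus D)^m$,
with $\Gamma$ a fixed integer.

Let $U_t$ be the stationary solution of the iteration that always uses one fixed
branch. It exists by the case $m=0$. There is a constant $c>0$ such that, for every
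orbit,
\[
|x_t-U_t|\le\rho|x_{t-1}-U_{t-1}|+c,\qquad
|U_t-\sqrt{2\lambda}\,N_t|\le|U_{t-1}|+c.
\]
As in Section \ref{sec3}, the first bound shows that $\cA_t$ lies in the closed
ball $K_t$ with centre $U_t$ and radius $r_0=c/(1-\rho)$. Since
$\diam G^w_{s,t}(K_s)\le2r_0\rho^{t-s}$, (R1) holds a.s.\ with a constant $\psi$.

Choose $M>0$ such that $\min_j|h_j(x)|>\Gamma$ whenever $|x|\ge M-r_0$. If
$|U_t|>M$, then no $h_j-\theta_j$ vanishes on the connected set $K_t$, so the
regime is constant there. Hence (R2) holds on
\[
E_n=\{|U_t|>M\text{ for }0\le t<n\}.
\]

It remains to show that $\PROB\{E_n\}>0$. Put $y_t=\sqrt{2\lambda}\,|N_t|$. By the
support assumption, with positive probability
\[
y_t>2M+2nc+y_1+\dots+y_{t-1},\qquad1\le t\le2n.
\]
On this event, suppose that $|U_s|\le M$ for some $0\le s<n$. Then, for
$s<t\le2n$,
\[
|U_t|\ge y_t-|U_{t-1}|-c\ge y_t-M-(t-s)c-(y_{s+1}+\dots+y_{t-1})>M.
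\]
So either $E_n$ or its translate by $n$ steps occurs. By stationarity,
$\PROB\{E_n\}>0$.
\end{proof}

\begin{remark}
An example is the potential $u(x,y)+\min\{h(x),\theta\}$ with the capped penalty
given by $h(x)=\sqrt{1+|x|^2}$. Let $u(\cdot,y)$ be strongly convex with a
Lipschitz gradient, uniformly in $y$, and let $\nabla_xu(0,\cdot)$ be bounded. Then
$H^0=\nabla_xu+\nabla h$ and $H^1=\nabla_xu$ satisfy the assumptions for small
$\lambda$. For $\theta>1$ the potential is not convex and its gradient is
discontinuous.
\end{remark}

\end{document}
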